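# Near-Optimal Pooling on Minor-Free Networks with a Fixed Number of Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey and Gupte gave an $n$-approximation algorithm for the standard pooling problem, where $n$ is the number of output nodes. They asked what happens when the number $k$ of specifications is fixed, and whether some mixed integer linear programming (MILP) restriction has a better guarantee. We show that for fixed $k$ the dependence on $n$ disappears on a broad class of sparse networks. If the network excludes a fixed minor, for example if it is planar, there is a polynomial-time approximation scheme. If only the subgraph on the pools and outputs excludes a fixed minor, there is a randomized polynomial-time $O(\log (k+1))$-approximation algorithm. This is nearly tight: for large $k$, a factor $\Omega(\log k/\log\log k)$ is NP-hard even when that subgraph is a union of stars. When this subgraph excludes a fixed minor we also construct, for each fixed $\epsilon>0$, a polynomial-size MILP restriction with algebraic coefficients that retains a fraction $1-\epsilon$ of the optimum. For $k=1$ a rational MILP does so on every network. All our flows satisfy the constraints exactly, and no slack in the specifications is assumed. The flows are in general irrational, which cannot be avoided.

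*Key words:* Pooling Problem, Approximation Scheme, MILP Restriction, Excluded Minor, Hardness of Approximation

## 1. Introduction: Pooling Problem and its Approximability

### 1.1. The Pooling Problem

The pooling problem (Haverly 1978) asks for the most profitable way to blend raw materials into products when some of the materials must share intermediate tanks. We use the standard model analyzed by Dey and Gupte (2015). An instance has rational data and consists of:

1. input nodes $I$, pools $L$, output nodes $J$ with $|J|=n$, and arcs $\mathcal A\subseteq (I\times L)\cup(I\times J)\cup(L\times J)$;
2. a weight $f_e$, of either sign, on each arc;
3. a specification vector $\lambda^i\in\mathbb Q^k$ for each input, and bounds $a^j\le b^j$ in $\mathbb Q^k$ for each output, where $k\geq 1$;
4. finite nonnegative capacities $c_v$ on nodes and $c_e$ on arcs.

A flow $y\in\mathbb R_+^{\mathcal A}$ is *feasible* if it respects the capacities, is conserved at pools, and admits vectors $p^v\in\mathbb R^k$, with $p^i=\lambda^i$ for $i\in I$, such that

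$$\sum_{(u,v)\in\mathcal A} y_{uv}\,p^u=\Big(\sum_{(u,v)\in\mathcal A}y_{uv}\Big)p^v\quad \forall v\in L\cup J,\qquad a^j\le p^j\le b^j\quad\forall j\in J. \tag{1}$$

The objective is to maximize $f\cdot y$, and $z^*$ denotes the optimal value. There are no arcs between pools and no positive lower bounds on flows. We write $\delta^-(v)$ and $\delta^+(v)$ for the arcs entering and leaving $v$.

### 1.2. Known Guarantees

Dey and Gupte (2015) showed that a linear program of polynomial size gives a rational number $Z$ with

$$z^*\le Z\le nz^*, \tag{2}$$

together with a feasible flow of value at least $Z/n$. We use (2) throughout. We assume $Z>0$, since otherwise the zero flow is optimal.

They also gave evidence that the factor $n$ is hard to remove. A factor $n^{1-\epsilon}$ is unattainable unless NP has randomized polynomial-time algorithms, even with one pool, when $k=n$. Every piecewise-linear relaxation scheme chosen in advance has gap arbitrarily close to $n$, even with two pools and $k=2$. The guarantee $n$ is also tight for their MILP restrictions. Their one structural improvement replaces $n$ by the largest number of outputs in a component of the *pool–output graph*, the subgraph induced by $L\cup J$. The survey of Letsios et al. (2019) reports no other performance guarantees for the problem.

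Exact polynomial algorithms are known for one pool without direct input–output arcs, when $|I|$, $n$ or $k$ is bounded (Alfaki and Haugland 2013, Haugland and Hendrix 2016, Boland et al. 2017). Baltean-Lugojan and Misener (2018) treat certain single-specification networks with unlimited supplies. The case $|I|=n=2$, $k=1$ is NP-hard (Haugland 2016) and has a pseudo-polynomial algorithm (Haugland and Hendrix 2016).

The closest work on sparse networks is that of Bienstock and Muñoz (2018). They approximate polynomial optimization problems on networks of bounded treewidth, with additive errors in both the objective and the constraints. For pooling this gives no relative guarantee. In the two-pool instances of Dey and Gupte, a point with arbitrarily small violations is worth almost $nz^*$.

### 1.3. Sparse Networks

Graph notions refer to the underlying undirected graph. A graph is *$H$-minor-free* if $H$ cannot be obtained from it by deletions and contractions. Planar graphs, graphs of bounded genus and graphs of bounded treewidth all exclude a fixed minor. Their degrees may be unbounded.

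An *elimination forest* of a graph is a rooted forest on its vertices such that every edge joins a vertex to one of its ancestors. Its *height* is the largest number of vertices on a path down from a root. The least possible height is the *treedepth* of the graph. We count a vertex among its own ancestors and descendants.

**Observation 1.** *In a graph of treedepth $h$, a walk that visits no vertex more than $\mu$ times has fewer than $(\mu+1)^h$ terms.*

This follows by induction, since the visits to the root cut the walk into at most $\mu+1$ walks, each inside one subtree. A depth-first search forest is an elimination forest whose branches are paths of the graph. Hence bounded treedepth is equivalent to bounded path length, and in that case depth-first search finds an elimination forest of bounded height.

## 2. Overview of Results

### 2.1. Results on Approximation Algorithms

Fix $k$ and $H$. We prove that the pooling problem has a polynomial-time approximation scheme (PTAS) on $H$-minor-free networks. There is a fully polynomial scheme (FPTAS) if the network has bounded treedepth, or if the number of pools is bounded. The first case includes Haugland's NP-hard instances. Both include the instances that defeat every piecewise-linear scheme chosen in advance. These results are Theorem 2 in Section 4.

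Suppose next that only the pool–output graph is $H$-minor-free, so that inputs may be shared arbitrarily. Theorem 4 in Section 6 gives a randomized $O(\log(k+1))$-approximation for each fixed $k$. It also shows that the dependence on $k$ is optimal up to a factor $O(\log\log k)$.

### 2.2. Results on MILP Based Restrictions

Question 2 of Dey and Gupte asks for a MILP restriction with a guarantee better than $n$. Theorem 3 in Section 5 gives polynomial-size restrictions of value at least $(1-\epsilon)z^*$ in two settings:

- for fixed $k$, $H$ and $\epsilon$, whenever the pool–output graph is $H$-minor-free, with algebraic coefficients;
- for $k=1$ on every network, with rational coefficients.

### 2.3. Method and Conventions

The difficulty is that rounding destroys (1). Moreover, a profit may be a tiny difference of large numbers. Our approach, in Section 3, is to give every node a coordinate system, called a *frame*, which is itself an unknown. If the balance at a node holds approximately in its frame, then small multiplicative changes to the incoming flows restore it exactly, profit included. Sums over many arcs then need only coarse precision. The conditions that must hold exactly involve few variables each, and real algebraic geometry handles them.

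The word "bounded" means bounded by a function of the quantities declared fixed. The exponents of our running times depend on these quantities and are very large, so we make no claim of practical efficiency.

Flows are returned as arithmetic expressions of polynomial size in real algebraic numbers of bounded degree. They can be evaluated to any number of digits in polynomial time. The following example shows that irrational numbers are needed.

**Example 1.** Inputs $1,2$ feed one pool and inputs $3,4$ feed another. Both pools feed two outputs of capacity $1$, and no other capacity binds. Arcs into outputs have weight $1$ and the others have weight $0$. A blend with proportions $(v_1,\dots,v_4)$ has specification vector $(v_1-v_3,\ v_2-v_4,\ v_1-2v_4,\ v_2-v_3)$. The first output requires the first two entries to vanish, and the second requires the last two to vanish.

Serving the first output forces both pools to have the same composition $(q,1-q)$. The second can then be served if and only if $q^2=2(1-q)^2$. So on this planar network $z^*=2$, while rational flows have value at most $1$.

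## 3. A Discretization that Preserves Feasibility

This section proves the following result. The later sections reuse its construction.

**Theorem 1 (Reduction to a 0/1 Program).** *Fix $k$ and a bound on the treedepth of the pool–output graph. Given an instance and $\epsilon\in(0,1)$, one can construct a 0/1 linear program with rational coefficients, and convert any optimal solution of it into a feasible flow of value at least $(1-\epsilon)z^*$. Both steps take time polynomial in the input size and $1/\epsilon$.*

### 3.1. Contents and Split Fractions

Let $d=k+2$. We describe a quantity of material by its *content*

$$T=(\operatorname{vol}T,\ \operatorname{spec}T,\ \operatorname{wt}T)\in\mathbb R\times\mathbb R^k\times\mathbb R .$$

The three parts are its volume, its volume times its specification vector, and the weight it has collected so far. Put $T_i=c_i(1,\lambda^i,0)$ for $i\in I$. The variables are a content $T_v$ for each $v\in L\cup J$ and a fraction $\rho_e$ for each arc. The arc $e=(u,v)$ delivers the content

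$$m_e=\rho_e\,(\operatorname{vol}T_u,\ \operatorname{spec}T_u,\ \operatorname{wt}T_u+f_e\operatorname{vol}T_u).$$

For all $e\in\mathcal A$, $v\in L\cup J$ and $j\in J$ we require

$$0\le\rho_e\le1,\quad \operatorname{vol}m_e\le c_e,\quad 0\le\operatorname{vol}T_v\le c_v,\quad a^j\operatorname{vol}T_j\le\operatorname{spec}T_j\le b^j\operatorname{vol}T_j. \tag{3}$$

**Lemma 1 (Scaling).** *Let $(T,\rho)$ satisfy (3), let $\Gamma\subseteq L\cup J$, and let $\Lambda_1,\Lambda_2\ge1$. Let $t\in[0,\Lambda_1]^{\mathcal A}$ vanish on every arc with an end outside $I\cup\Gamma$. Suppose that*

$$\sum_{e\in\delta^-(v)}t_em_e=T_v\ \ (v\in\Gamma),\qquad \sum_{e\in\delta^+(i)}t_e\rho_e\le\Lambda_1\ \ (i\in I),\qquad \sum_{e\in\delta^+(l)}t_e\rho_e\le\Lambda_2\ \ (l\in L).$$

*Then there is an explicit feasible flow of value $\sum_{j\in\Gamma\cap J}\operatorname{wt}T_j/(\Lambda_1\Lambda_2)$. Every pool that carries flow has $p^l=\operatorname{spec}T_l/\operatorname{vol}T_l$.*

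*Proof.* Put $\theta_l=\sum_{e\in\delta^+(l)}t_e\rho_e$ for pools and $\theta_j=1$ for outputs. For $e=(u,v)$ define

$$y_e=\theta_v\,t_e\operatorname{vol}m_e/(\Lambda_1\Lambda_2).$$

The inflow of $v\in\Gamma$ is $\theta_v\operatorname{vol}T_v/(\Lambda_1\Lambda_2)$. For a pool this is also the outflow. The capacities hold by (3), the hypotheses and $\theta_v\le\Lambda_2$.

The content of a pool in $\Gamma$ is a nonnegative combination of vectors of volume one, so it vanishes if its volume does. For $v\in\Gamma$ of positive volume put $p^v=\operatorname{spec}T_v/\operatorname{vol}T_v$. Then $\operatorname{spec}m_e=(\operatorname{vol}m_e)p^u$ whenever $t_e>0$. So (1) follows from the balance equations and (3), with any admissible $p^v$ at nodes without flow.

Finally, $\operatorname{wt}T_l=\sum_{e\in\delta^-(l)}t_ef_e\operatorname{vol}m_e$ for pools $l\in\Gamma$. Hence

$$\sum_{j\in\Gamma\cap J}\operatorname{wt}T_j=\sum_{l\in L}\theta_l\operatorname{wt}T_l+\sum_{j\in J}\sum_{e\in\delta^-(j)}t_ef_e\operatorname{vol}m_e=\Lambda_1\Lambda_2\,f\cdot y.\qquad\square$$

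Conversely, take an optimal flow $y$. Put $\rho_{uv}=y_{uv}/\operatorname{vol}T_u$, with $0/0=0$, and let $T_v$ be the total content arriving at $v$. Then (3) holds, and

$$\sum_{e\in\delta^-(v)}m_e=T_v\ \ (v\in L\cup J),\qquad\sum_{e\in\delta^+(u)}\rho_e\le1\ \ (u\in I\cup L),\qquad\sum_{j\in J}\operatorname{wt}T_j=z^*. \tag{4}$$

Lemma 1 with $t\in\{0,1\}^{\mathcal A}$ and $\Lambda_1=\Lambda_2=1$ shows that any set of outputs can be closed at a loss equal to the sum of their weights. This is the operation behind the algorithm of Dey and Gupte. By optimality it follows that

$$0\le\operatorname{wt}T_j\le Z\qquad\forall j\in J. \tag{5}$$

### 3.2. Frames

The next lemma is the classical maximum-volume construction of an Auerbach basis, also known as a barycentric spanner (Awerbuch and Kleinberg 2008). We apply it to signed sums of the arriving contents.

**Lemma 2 (Frames Exist).** *For every finite family $(m_e)_{e\in E}$ in $\mathbb R^d$ there are a $d\times d$ matrix $B$, a diagonal 0/1 matrix $D$, and vectors $\alpha_e\in\mathbb R^d$ and $\sigma_e\in\{-1,0,1\}^d$ such that*

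$$m_e=B\alpha_e,\qquad D\alpha_e=\alpha_e,\qquad \sum_e\alpha_e\sigma_e^{\top}=D,\qquad\sum_e|\alpha_{e,s}|\le1\quad(s=1,\dots,d).$$

*Proof.* The signed sums $\sum_e\pm m_e$ span the same space as the $m_e$. Let $r$ be its dimension. Choose signed sums $B_s=\sum_e\sigma_{e,s}m_e$, for $s=1,\dots,r$, that span a parallelepiped of maximum $r$-dimensional volume. Let these be the first $r$ columns of $B$, and let $\alpha_e$ be the coordinates of $m_e$ in this basis. Pad $B$, $\alpha_e$ and $\sigma_e$ with zeros, and let $D$ have ones in its first $r$ diagonal positions.

Writing the definition of $B_s$ in coordinates gives $\sum_e\alpha_e\sigma_e^\top=D$. By Cramer's rule and maximality, all coordinates of every signed sum lie in $[-1,1]$. Choosing the signs to be those of the $\alpha_{e,s}$ gives the last inequality. $\square$

**Lemma 3 (Exact Repair).** *Let $D$ be a diagonal 0/1 matrix. Suppose that $D\beta=\beta$, and that $D\alpha_e=\alpha_e$ and $\sigma_e\in\{-1,0,1\}^d$ for $e\in E$. Suppose also that every entry of the $d\times(d+1)$ matrix*

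$$\sum_{e\in E}\alpha_e\,(1,\sigma_e^\top)-(\beta,\ D) \tag{6}$$

*has absolute value at most $\eta\le1/(2d)$. Then there are numbers $t_e$ with $|t_e-1|\le2d\eta$ and $\sum_et_e\alpha_e=\beta$.*

*Proof.* Let $R=\sum_e\alpha_e\sigma_e^\top-D$ and $r=\beta-\sum_e\alpha_e$. Then $DR=R$ and $Dr=r$. The $\ell_\infty$ operator norm of $R$ is at most $1/2$, so $u=(\mathrm{Id}+R)^{-1}r$ exists and $\|u\|_\infty\le2\eta$. Since $u=r-Ru$, we have $Du=u$. Put $t_e=1+\sigma_e^\top u$. Then

$$\sum_et_e\alpha_e=\sum_e\alpha_e+(D+R)u=\sum_e\alpha_e+r=\beta.\qquad\square$$

The matrix $B$ does not appear in Lemma 3. It may be singular or arbitrarily ill conditioned, and this is why no slack assumption is needed.

### 3.3. Sample Points Along a Tree

We use the projection theorem of Collins (1975); see Basu et al. (2006, Chapters 5 and 11). It associates with a finite set $Q\subset\mathbb Q[X_1,\dots,X_r]$ a finite set $\operatorname{Proj}(Q)\subset\mathbb Q[X_1,\dots,X_{r-1}]$ with the following property.

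Let $C\subseteq\mathbb R^{r-1}$ be a connected semialgebraic set on which every member of $\operatorname{Proj}(Q)$ has constant sign. Then the graphs of finitely many continuous functions $\phi_1<\dots<\phi_s$ on $C$, and the bands they delimit, partition $C\times\mathbb R$ into connected semialgebraic *cells*. Every member of $Q$ has constant sign on each cell. For $\xi\in C$, the values $\phi_i(\xi)$ are the real roots of the nonzero polynomials $P(\xi,\cdot)$ with $P\in Q$.

If $r$ and the degrees are bounded, then $\operatorname{Proj}(Q)$ has bounded degree and is computable in polynomial time. An algebraic point of $C$ can then also be extended to an algebraic point of each cell in polynomial time.

**Lemma 4.** *Consider a rooted tree of bounded height. Each vertex $x$ has a bounded number of real variables, and a finite set $P_x$ of rational polynomials of bounded degree in the variables of its ancestors. One can compute in polynomial time, for each $x$, a set $S_x$ of assignments to the variables of its ancestors, such that:*

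1. *the coordinates of each member of $S_x$ generate a number field of bounded degree;*
2. *for every real assignment to all variables, there is another that gives every polynomial the same sign and whose restriction to the ancestors of $x$ lies in $S_x$ for every $x$.*

*Proof.* By replacing vertices with paths and adding dummy variables, we may assume that each vertex has exactly one variable. From the leaves upward, define

$$Q_x=P_x\cup\bigcup_{x'\text{ child of }x}\operatorname{Proj}(Q_{x'}).$$

Then define cells from the root downward, starting from the one-point space. The cells of $x$ are those that $Q_x$ determines over the cells of its parent. The theorem applies because the parent's set contains $\operatorname{Proj}(Q_x)$. In each cell choose a sample point that extends the sample point of the parent cell, using a rational last coordinate in a band. Let $S_x$ be the set of these points.

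There are boundedly many rounds, so the time is polynomial. Each new coordinate is rational or is a root of a nonzero polynomial of bounded degree over the field of the earlier coordinates. This proves (1).

A real assignment lies in one cell of each vertex, and that cell projects onto its cell at the parent. The sample points of these cells therefore agree on common variables. Together they form the assignment required in (2). $\square$

### 3.4. Labelings

Let $V_0$ be either $L\cup J$ or $I\cup L\cup J$. Take an elimination forest of bounded height of the subgraph induced by $V_0$. Add a common root, and add each arc $e\in\mathcal A$ as a leaf below its deepest end in $V_0$. Call the resulting tree $\mathcal T$, and let it have height $h$ and $N$ vertices. Every end of an arc that lies in $V_0$ is an ancestor of that arc.

A vertex $v\in L\cup J$ has variables $(B_v,\beta_v,D_v)$, and we define $T_v=B_v\beta_v$. An arc $e=(u,v)$ has variables $(\rho_e,\alpha_e,\sigma_e)$. The *local conditions* are (3), (5), the requirement that $D_v$ be a diagonal 0/1 matrix, and

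$$m_e=B_v\alpha_e,\quad D_v\alpha_e=\alpha_e,\quad D_v\beta_v=\beta_v,\quad\alpha_e,\beta_v\in[-1,1]^d,\quad\sigma_e\in\{-1,0,1\}^d. \tag{7}$$

The conditions for a node or arc are sign conditions on polynomials of degree at most three in the variables of its ancestors.

Let $M\ge4dN$ be an integer and put $\eta=N/M$. A bar denotes entrywise truncation toward zero to a multiple of $1/M$. Let $\pi_j$ be the truncation of $\operatorname{wt}T_j/Z$.

Apply Lemma 4 to the polynomials of the local conditions and to all polynomials $Ms-t$. Here $t$ is an integer with $|t|\le M$, and $s$ is either $\operatorname{wt}T_j/Z$ or an entry of $\rho_e,\alpha_e,\sigma_e,\beta_v$ or $D_v$.

A *label* of $x$ is a member of $S_x$ that satisfies the local conditions of all ancestors of $x$. A *labeling* gives each vertex a label that extends the label of its parent. Its *value* is $Z\sum_j\pi_j$.

Sums over arcs are recorded by nonnegative *counters*:

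- Each $u\in I\cup L$ has an outflow counter, to which every $e\in\delta^+(u)$ contributes $\bar\rho_e$.
- Each $v\in L\cup J$ has two counters for every position of a $d\times(d+1)$ matrix. Every $e\in\delta^-(v)$ contributes to them the positive part and the negative part, respectively, of that entry of $\bar\alpha_e(1,\sigma_e^\top)$.

A node has at most $2d(d+1)+1\le3d^2$ counters. A labeling is *balanced* if:

- **(C1)** every counter has total at most $1$;
- **(C2)** for every $v\in L\cup J$ and every position, the difference of the two counters is within $\eta$ of the corresponding entry of $(\bar\beta_v,D_v)$.

**Proposition 1.** *For fixed $k$ and $h$, the labels are computable in time polynomial in the input size and $M$. Moreover:*

1. *some balanced labeling has value at least $(1-n^2/M)z^*$;*
2. *a balanced labeling of value $V$ yields, in polynomial time, a feasible flow of value at least $(1-10d\eta)V$, in which every pool that carries flow has $p^l=\operatorname{spec}T_l/\operatorname{vol}T_l$.*

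*Proof.* The running time follows from Lemma 4.

For (1), take $(T,\rho)$ satisfying (3)–(5). Apply Lemma 2 to the arcs entering each $v$, and put $\beta_v=\sum_{e\in\delta^-(v)}\alpha_e$. Then $T_v=B_v\beta_v$, all local conditions hold, and the matrix (6) vanishes at each node.

Truncation does not increase absolute values, so (C1) holds. Each entry of (6) has at most $N$ terms, and truncation changes each term by less than $1/M$, so (C2) holds. Lemma 4 gives a labeling with the same truncated values and the same $\sigma_e$ and $D_v$. This labeling is balanced, and by (2) its value is at least $z^*-nZ/M\ge(1-n^2/M)z^*$.

For (2), condition (C2) bounds the entries of the untruncated matrix (6) by $2\eta$. Lemma 3 gives multipliers with $|t_e-1|\le4d\eta$ and $\sum_{e\in\delta^-(v)}t_e\alpha_e=\beta_v$. Multiplying by $B_v$ gives $\sum_{e\in\delta^-(v)}t_em_e=T_v$.

By (C1), $\sum_{e\in\delta^+(u)}\rho_e\le1+\eta$. Apply Lemma 1 with $\Gamma=L\cup J$ and $\Lambda_1=\Lambda_2=(1+4d\eta)(1+\eta)$. The bound follows from $1/(\Lambda_1\Lambda_2)\ge1-10d\eta$. $\square$

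The formula for the flow divides by irrational quantities only when it inverts $\mathrm{Id}+R$, where $\|R\|\le1/2$. This justifies the claim about evaluation in Section 2.3.

*Proof of Theorem 1.* Take $V_0=L\cup J$ and $M=\lceil20dN^2/\epsilon\rceil$. Use one binary variable for each label of each vertex. Require that the variables at the root sum to one. For each label and each child, require that the variables of its extensions to that child sum to its own variable. The solutions are exactly the labelings, and (C1), (C2) and the value are linear with rational coefficients. Proposition 1 completes the proof, since $n^2/M\le\epsilon/2$ and $10d\eta\le\epsilon/2$. $\square$

## 4. Approximation Schemes

**Theorem 2 (Approximation Schemes for Pooling).** *Fix the number $k$ of specifications.*

1. *For every fixed graph $H$ and fixed $\epsilon>0$, a feasible flow of value at least $(1-\epsilon)z^*$ can be computed in polynomial time on $H$-minor-free networks.*
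2. *On networks of bounded treedepth, such a flow can be computed in time polynomial in the input size and $1/\epsilon$. This includes all networks with boundedly many inputs and outputs.*
3. *The conclusion of (2) also holds on all networks with boundedly many pools, with arbitrary direct arcs.*

We reduce (1) to (2) by deleting nodes, in the manner of Baker (1994). Romero et al. (2021) study the analogous approach to constraint satisfaction over finite domains. Part (1) of the next lemma is known, and we follow the layering argument of Dvořák and Sereni (2020) to make the algorithm explicit. Part (2) is used in Sections 5 and 6.

**Lemma 5.** *Fix $H$ and $\delta>0$, and let $G$ be $H$-minor-free.*

1. *One can compute in polynomial time a list of boundedly many vertex sets $X$ such that each vertex lies in at most a fraction $\delta$ of them, and each $G-X$ has treedepth bounded in terms of $H$ and $\delta$.*
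2. *If $G$ is bipartite with sides $L$ and $J$, the sets can be chosen inside $J$.*

*Proof.* For (1), fix $p\ge2/\delta$. The vertices of $G$ can be partitioned in polynomial time into $p$ classes so that deleting any one class leaves treewidth less than some $w=w(H,p)$ (DeVos et al. 2004, Demaine et al. 2005). After deleting a class, compute a chordal supergraph with clique number at most $w$ (Bodlaender 1996). It now suffices to apply the following claim with $q\ge2w/\delta$.

**Claim 1.** *For a chordal graph with clique number at most $w$ and an integer $q\geq 2$, one can compute a list of $q^{w-1}$ vertex sets such that each vertex lies in at most a fraction $(w-1)/q$ of them, and deleting any one leaves treedepth at most $q^{w-1}$.*

For $w=1$ use the empty set. For $w\ge2$, form breadth-first layers in each component. In a chordal graph, each layer has clique number at most $w-1$, and the neighbors in the preceding layer of any component of a layer form a clique (Kündgen and Pelsmajer 2008).

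Apply induction to the disjoint union of the layers. Combine each resulting set with each of the $q$ ways of deleting every $q$th layer. The bound on the fraction follows.

The surviving part of each component of a layer has an elimination forest of height at most $q^{w-2}$. Its surviving neighbors in the preceding layer form a clique, so they lie on one branch. Attach the forest below the deepest of them, if there is one. At most $q-1$ consecutive layers survive, so the height is at most $q^{w-1}$. $\diamond$

For (2), recall that $H$-minor-free graphs have bounded degeneracy (Mader 1967). They can therefore be oriented in polynomial time with out-degrees at most some $a=a(H)$. Orient $G$ in this way, without regard to the direction of flow.

Call two outputs $j,j'$ *linked* if some pool points to both, and fix one such pool $r(j,j')$. Number the at most $a^2$ pairs to which each pool points. The pairs with a given number form a minor of $G$. So the graph of linked pairs can be oriented with out-degrees at most $a^3$.

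Say that an output $j$ *depends on* the following vertices: itself, the pools to which it points, and the pools $r(j,j')$ for its out-neighbors $j'$ in the graph of linked pairs. Apply (1) with $\delta/(1+a+a^3)$. Replace each set $X$ by the set $X'$ of outputs that depend on a vertex of $X$. Each output lies in at most a fraction $\delta$ of the new sets.

Consider a path in $G-X'$ with outputs at both ends. None of its outputs is in $X$. Suppose that it contains a pool $l\in X$ between $j$ and $j'$. Neither output points to $l$, so $l$ points to both and they are linked. One of them depends on $r(j,j')$, so $r(j,j')\notin X$.

Replace each such $l$ by $r(j,j')$. The result is a walk of the same length in $G-X$ that visits no vertex more than $1+a^2$ times. By Observation 1 its length is bounded. Hence $G-X'$ has bounded treedepth. $\square$

Deleting an input or a pool can ruin the blends of many outputs. Frames show that this is rare under random deletion.

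**Lemma 6.** *Let $\epsilon\in(0,1)$, $\tau=\epsilon/(8d)$ and $\delta=\epsilon\tau^2/(6d^2)$. Let $X$ be a random set of nodes that contains each node with probability at most $\delta$. Then the expected optimal value after deleting $X$ is at least $(1-\epsilon)z^*$.*

*Proof.* Take $(T,\rho)$ satisfying (3)–(5), with frames from Lemma 2 and $\beta_v=\sum_{e\in\delta^-(v)}\alpha_e$. At every node, $\sum_{e\in\delta^-(v)}\|\alpha_e\|_1\le d$.

Call a node *bad* if it lies in $X$, or if the arcs entering it from bad nodes have $\sum\|\alpha_e\|_1>\tau$. By Markov's inequality, a pool is bad with probability at most $\delta+d\delta/\tau\le2d\delta/\tau$. In the same way, an output is bad with probability at most $\delta+2d^2\delta/\tau^2\le\epsilon/2$.

At each good pool or output, apply Lemma 3 to the arcs coming from good nodes. For these arcs the entries of (6) are at most $\tau$ in absolute value. Put $t_e=0$ on all other arcs. Lemma 1, with $\Lambda_1=\Lambda_2=1+2d\tau$, gives a feasible flow that avoids $X$. Its expected value is at least $(1-\epsilon/2)(1-4d\tau)z^*\ge(1-\epsilon)z^*$. $\square$

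*Proof of Theorem 2.* We begin with (2). Take $V_0=I\cup L\cup J$, and $M$ as in Theorem 1. By Proposition 1 it suffices to find a balanced labeling of maximum value. Every arc that contributes to a counter of a node is now a descendant of that node.

For a vertex $x$ with label $\xi$, consider the labelings of its subtree that extend $\xi$ and satisfy (C1) and (C2) for all nodes of the subtree. For each of them, record the subtree's contributions to the counters of the ancestors of $x$, and its sum of the $\pi_j$. A record has at most $3d^2h+1$ entries, each a multiple of $1/M$ in $[0,N]$. So there are polynomially many possible records.

The set of attainable records is computed from the leaves upward. For each child, take the union of its sets over the labels extending $\xi$, and drop the child's own counters. Add these sets one child at a time, and add the contribution of $x$. Then discard the records that violate the conditions of $x$. At the root we obtain an optimal balanced labeling by backtracking. The last sentence of (2) holds because the treedepth is at most $|I|+n+1$.

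For (1), apply Lemma 5(1) to the network, with the $\delta$ that Lemma 6 gives for $\epsilon/2$. Some set in the list leaves an optimal value of at least $(1-\epsilon/2)z^*$. Run (2) with accuracy $\epsilon/2$ for every set. Return the flow for which the rational lower bound of Proposition 1(2) is largest.

For (3), take $V_0=L\cup J$, place the pools on one path, and place the outputs below the last pool. A label of the last pool determines all $T_l$. By Proposition 1, one of these polynomially many labels gives vectors $p^l$ that support a flow of value at least $(1-\epsilon)z^*$, where we put $p^l=0$ if $\operatorname{vol}T_l=0$.

With all $p^l$ fixed, the pooling problem is a linear program over a number field of bounded degree. Such programs are solvable in polynomial time (Beling 2001). Solve one for each label and return the best flow. $\square$

## 5. MILP Based Restrictions

Suppose that each $p^l$ is confined to a finite list, or is given by a binary expansion. Then the only products needed in (1) are between binary variables and bounded flows, and they can be linearized exactly. Restrictions of this kind are well known (Pham et al. 2009, Gupte et al. 2017). We show how to choose the values so that little is lost.

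**Theorem 3 (Near-Optimal Restrictions).**

1. *Fix $k$, $H$ and $\epsilon>0$. If the pool–output graph is $H$-minor-free, one can compute in polynomial time a list of algebraic vectors for each pool, such that confining each $p^l$ to its list leaves a value of at least $(1-\epsilon)z^*$. A flow of this value can be found by solving boundedly many rational 0/1 programs of polynomial size.*
2. *If $k=1$, then on every network one can construct a rational MILP restriction of value at least $(1-\epsilon)z^*$, in time polynomial in the input size and $\log(1/\epsilon)$.*

*Proof.* For (1), apply Lemma 5(2) to the pool–output graph with $\delta=\epsilon/2$. Closing outputs loses only their own weights, so some set in the list leaves a value of at least $(1-\epsilon/2)z^*$. Apply Theorem 1 with accuracy $\epsilon/2$ to each reduced instance. Let the list of pool $l$ contain $0$ and every vector $\operatorname{spec}T_l/\operatorname{vol}T_l$ given by one of its labels of positive volume in these instances. Proposition 1 proves the claim.

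For (2), scale the data so that all $\lambda^i$, $a^j$ and $b^j$ are integers. Let $m=|L|$, and let $\gamma\le1/4$ be the largest power of $1/2$ with

$$4\gamma\|f\|_\infty\sum_{j\in J}c_j\le\epsilon Z/n.$$

Confine each $p^l$ to the multiples of $\gamma^{m+2}$ in $[\min_i\lambda^i,\max_i\lambda^i]$. Binary expansions give a MILP of the stated size.

Take an optimal flow $y$ with all $p^l$ in this interval. One of the $m+1$ intervals $(\gamma^{t+1},\gamma^t]$, for $1\le t\le m+1$, contains none of the distances from the $p^l$ to the nearest integer. Write this interval as $(\gamma\omega,\omega]$.

If $p^l$ is within $\gamma\omega$ of an integer, move it to that integer. Otherwise move it to the nearest multiple of $\gamma^{m+2}$. Each value moves by at most $\gamma\omega$. Each new value is an integer or is at distance at least $\omega$ from all integers.

We use the following repair step. Suppose that flows of total volume $Y$ have an average specification within $\gamma\omega$ of a target. Suppose also that each of their specifications equals the target or differs from it by at least $\omega$. Then removing at most $\gamma Y$ units, from flows on the side of the excess, makes the average equal to the target.

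Apply this step at each output whose bound is now violated, with that bound as the target. Apply it at each pool, with the new $p^l$ as the target. Next multiply all flows into outputs by $1-\gamma$. Each pool now has at least as much inflow as outflow, so scale its inflows down to equality.

The resulting flow $y'\le y$ is feasible for the restriction. The arcs into outputs have lost at most $2\gamma\sum_jc_j$ units in total. By conservation, the arcs into pools have lost no more than that. Therefore $f\cdot y'\ge z^*-\epsilon Z/n\ge(1-\epsilon)z^*$. $\square$

## 6. Approximability with Arbitrary Input Arcs

**Theorem 4 (Logarithmic Approximability).**

1. *For every graph $H$ there is a constant $C_H$ with the following property. For every fixed $k$, on instances whose pool–output graph is $H$-minor-free, a randomized polynomial-time algorithm returns a feasible flow of expected value at least $z^*/(C_H\log(k+1))$.*
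2. *There is a constant $C>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate $z^*$ within a factor $C\log k/\log\log k$. This holds even if the pool–output graph is a disjoint union of stars.*

### 6.1. Approximation Algorithm and its Analysis

We sample a labeling from the root downward, using a linear program with conditional constraints. Rounding of this kind appears in Bateni et al. (2009), and the exponential-moment induction below is of the type used by Guo et al. (2022). Lemma 3 then turns the sampled labeling into an exactly feasible flow.

**Proposition 2.** *Let $V_0=L\cup J$, and fix $k$ and the height $h$ of $\mathcal T$. There is a randomized polynomial-time algorithm whose flow has expected value at least $z^*/O(h\log d)$, where the implied constant is absolute.*

*Proof.* Set

$$\tau=\frac1{10d},\qquad\zeta=\frac{\tau^2}{42d^2},\qquad\gamma=\frac{\zeta\tau^2}{12d^2h^2},\qquad\Lambda=\Big\lceil2h\Big(2+\ln\frac1\zeta\Big)\Big\rceil,\qquad M=10dN^2.$$

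Then $\eta\le\tau$, $h\gamma\le\tau/2$ and $\Lambda=O(h\log d)$. Call a counter *visible* at $x$ if it belongs to an ancestor of $x$. The counters of inputs are visible nowhere.

An *extended label* of $x$ consists of:

- an extended label of its parent, if it has one, and a compatible label of $x$;
- a *quota* $g(\kappa)\in\{0,1/M,\dots,1\}$ for each counter $\kappa$ visible at $x$;
- a list of at most $3d^2h/\gamma$ children, with prescribed quotas for the counters visible at $x$.

We impose three rules on extended labels:

- The quotas of an arc equal its contributions.
- The quotas of a pool or output for its own counters satisfy (C2).
- For the counters visible at its parent, a listed vertex has the prescribed quotas, and an unlisted vertex has quotas at most $\gamma$.

There are polynomially many extended labels. Write $\operatorname{Ext}(x',\xi)$ for the extended labels of a descendant $x'$ that extend $\xi$.

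The linear program has a variable $w_\xi\ge0$ for each extended label, and the variables at the root sum to one. For each extended label $\xi$ of each vertex $x$, it has the constraints

$$\sum_{\xi'\in\operatorname{Ext}(x',\xi)}w_{\xi'}=w_\xi\qquad\text{for each child }x', \tag{8a}$$

$$\sum_{x'\text{ child of }x}\ \sum_{\xi'\in\operatorname{Ext}(x',\xi)}g_{\xi'}(\kappa)\,w_{\xi'}=g_\xi(\kappa)\,w_\xi\qquad\text{for each visible }\kappa,\text{ if }x\notin\mathcal A, \tag{8b}$$

$$\sum_{\substack{e\in\delta^+(i)\\ e\text{ descendant of }x}}\ \sum_{\xi'\in\operatorname{Ext}(e,\xi)}\bar\rho_e(\xi')\,w_{\xi'}\le w_\xi\qquad\text{for each }i\in I. \tag{8c}$$

It maximizes $Z\sum_j\sum_{\xi\text{ at }j}\pi_j(\xi)w_\xi$.

A balanced labeling gives a 0/1 solution. Take the true subtree totals as quotas, and list the children whose quota exceeds $\gamma$ for some counter visible at the parent. By (C1) there are at most $1/\gamma$ such children per counter. So by Proposition 1 the optimum is at least $z^*/2$.

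Solve the program, and sample the root's extended label according to $w$. Given the extended label $\xi$ of a vertex, sample those of its children independently, with probabilities $w_{\xi'}/w_\xi$. Each $\xi$ then occurs with probability $w_\xi$. Below, "given a branch" means conditional on the extended labels of all ancestors of some vertex.

**Claim 2.** *Given at most two branches, the counter of an input exceeds $\Lambda$ with probability at most $\zeta$.*

Let $Y_x$ be the contribution of the subtree of $x$ to this counter. Let $\mu_\xi=\mathbb E[Y_x\mid\xi]$, where $\xi$ is the extended label of $x$. By (8c), $\mu_\xi\le1$. We show that if the subtree has height at most $t\le h$, then

$$\mathbb E[\exp(Y_x/2h)\mid\xi]\le1+\frac{\mu_\xi}{2h-t}.$$

We use the inequality $\exp(s/b)\le1+s/(b-1)$, valid for $0\le s\le1<b$. It proves the bound at leaves. At any other vertex, independence and induction give the upper bound

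$$\prod_{x'}\Big(1+\frac{\mathbb E[Y_{x'}\mid\xi]}{2h-t+1}\Big)\le\exp\Big(\frac{\mu_\xi}{2h-t+1}\Big)\le1+\frac{\mu_\xi}{2h-t}.$$

Two branches contain at most $2h$ vertices, and the subtrees hanging off them are conditionally independent. By the first inequality in the last display, the subtrees hanging off one vertex contribute a factor of at most $\exp(1/h)$ to the exponential moment. An arc on the branches also contributes at most this factor. So the conditional moment is at most $\exp(2)$. Markov's inequality gives the bound $\exp(2-\Lambda/2h)\le\zeta$. $\diamond$

**Claim 3.** *Let $v\in L\cup J$. Given a branch through $v$, each counter of $v$ has mean at most $2$. With conditional probability at least $1-\zeta$, all counters of $v$ are within $\tau$ of their quotas at $v$.*

Fix a counter of $v$. For a descendant $x$ of $v$, let $Y_x$ be its subtree total and $g_x$ its quota. By (8b), the mean of $Y_x$ given the extended label of $x$ is $g_x$.

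Given that label, the quota $g_{x'}$ of a child is either constant or confined to $[0,\gamma]$. So its variance is at most $\gamma\,\mathbb Eg_{x'}$. The law of total variance and induction show that the variance of $Y_x$ given the label of $x$ is at most $(t-1)\gamma g_x\le h\gamma$, where $t$ is the height of the subtree.

Let $v=x_1,\dots,x_s$ be the part of the given branch that starts at $v$. The total $Y_v$ is the sum of $s$ conditionally independent groups: the total $Y_{x_s}$, and for each $r<s$ the totals of the children of $x_r$ other than $x_{r+1}$. Each group has variance at most $h\gamma$, so $Y_v$ has variance at most $h^2\gamma$. Its mean is

$$g_v+\sum_{r<s}\big(g_{x_{r+1}}-\mathbb E[g_{x_{r+1}}\mid\text{extended label of }x_r]\big).$$

Each term of the sum has absolute value at most $\gamma$. So the mean is within $h\gamma\le\tau/2$ of $g_v\le1$. By Chebyshev's inequality, a deviation from $g_v$ of more than $\tau$ has probability at most $4h^2\gamma/\tau^2=\zeta/(3d^2)$. A union bound over the counters of $v$ proves the claim. $\diamond$

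Call an input *bad* if its counter exceeds $\Lambda$. Call a pool or output *bad* if one of its counters differs from its quota by more than $\tau$, or if the arcs entering it from bad nodes have $\sum\|\bar\alpha_e\|_1>\tau$.

**Claim 4.** *Given the branch that ends at an output $j$, that output is bad with probability at most $1/2$.*

For any $v\in L\cup J$, the quantity $\sum_{e\in\delta^-(v)}\|\bar\alpha_e\|_1$ is a sum of $2d$ counters of $v$. By Claim 3 it has mean at most $4d$, given any branch through $v$.

First condition on the branch ending at an arc $e=(l,j)$. This branch passes through $l$. For each arc $e'=(i,l)$, condition further on the branch ending at $e'$. This fixes $\bar\alpha_{e'}$, and by Claim 2 the input $i$ is still bad with probability at most $\zeta$. So, given the branch of $e$, the sum of $\|\bar\alpha_{e'}\|_1$ over the arcs from bad inputs to $l$ has mean at most $4d\zeta$. By Markov's inequality and Claim 3, the pool $l$ is bad with conditional probability at most $\zeta+4d\zeta/\tau\le5d\zeta/\tau$.

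By Claim 2, the same bound holds for the tail of a direct arc $(i,j)$, given the branch of that arc. The branch of every arc entering $j$ contains the branch of $j$. Repeating the argument at $j$ therefore bounds the probability by $\zeta+(4d/\tau)(5d\zeta/\tau)\le21d^2\zeta/\tau^2=1/2$. $\diamond$

Let $\Gamma$ be the set of good pools and outputs. At $v\in\Gamma$, form the matrix (6) from the arcs with good tails. Its entries have absolute value at most $\eta+2\tau+\tau+\eta\le1/(2d)$. The four terms come from (C2), the deviations of two counters, the omitted arcs, and truncation.

Lemma 3 gives multipliers $t_e\in[0,2]$ that restore $T_v$ exactly. Put $t_e=0$ on all other arcs. Then $\sum_{e\in\delta^+(u)}t_e\rho_e$ is at most $2(\Lambda+1)$ at inputs, and at most $2(1+\tau+\eta)\le3$ at pools.

Lemma 1 gives a feasible flow of value at least $Z\sum_{j\in\Gamma\cap J}\pi_j/(6(\Lambda+1))$. The branch of $j$ determines $\pi_j\geq 0$. So by Claim 4 the expected value is at least $z^*/(24(\Lambda+1))$. $\square$

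*Proof of Theorem 4(1).* Apply Lemma 5(2) to the pool–output graph with $\delta=1/2$. Close the outputs in a uniformly random set of the list. The expected optimal value that remains is at least $z^*/2$. The height $h$ depends only on $H$, so Proposition 2 gives the result. $\square$

### 6.2. A Nearly Matching Hardness Result

We use the following form of the PCP and parallel repetition theorems (Arora et al. 1998, Raz 1998), with regular instances as in Feige (1998).

A *projection game* consists of a biregular bipartite graph with sides $U$ and $W$, alphabets $\Sigma$ and $\Sigma'$, and a map $\psi_{uw}:\Sigma\to\Sigma'$ for each edge. An assignment $s$ satisfies the edge $uw$ if $\psi_{uw}(s(u))=s(w)$. There is an absolute integer constant $A$ such that, for every fixed $\delta\in(0,1/2]$, it is NP-hard to distinguish the following two cases for games whose degrees and alphabet sizes are at most $\delta^{-A}$:

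- some assignment satisfies all edges;
- no assignment satisfies more than a fraction $\delta$ of the edges.

Our reduction turns disagreement into congestion. This idea is familiar from hardness proofs for scheduling and routing; see, for example, Sandeep (2021).

*Proof of Theorem 4(2).* Fix an integer $r\ge3$, and put $\delta=r^{-3}$ and $R=r^{3A}$. A *conflict* consists of a vertex $w\in W$ and a set $\{(u_1,b_1),\dots,(u_r,b_r)\}$, where the $u_t$ are distinct neighbors of $w$ and the $b_t\in\Sigma'$ are distinct.

Create an input for each conflict and a pool for each $u\in U$. For each $(u,s)\in U\times\Sigma$, create an output and a private input. The *recipe* $I(u,s)$ consists of this private input and of all conflicts, at neighbors $w$ of $u$, that contain $(u,\psi_{uw}(s))$.

Pool $u$ receives an arc of weight zero from every input in any of its recipes. It sends an arc of weight $1/|I(u,s)|$ to each output $(u,s)$. Inputs have capacity one, and the other capacities are too large to bind. The pool–output graph is a disjoint union of stars.

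Each pool has at most $2R^{2r}$ inputs, and each input feeds at most $r$ pools. So we can greedily color the inputs with $k_r=2rR^{2r}$ colors in such a way that the inputs of each pool have distinct colors. Let $\lambda^i$ be the unit vector of the color of $i$. At output $(u,s)$, set both bounds equal to the average of $\lambda^i$ over $I(u,s)$.

Pool $u$ can serve $(u,s)$ only by drawing equal amounts from exactly the inputs of $I(u,s)$. It therefore serves at most one output. So a feasible flow is a choice of $s(u)\in\Sigma$ and of an amount $x_u\in[0,1]$ for each pool, subject to the input capacities. Its value is $\sum_ux_u$.

Suppose that an assignment $s$ satisfies all edges. A conflict at $w$ is used by $u_t$ only if $b_t=s(w)$, so at most one pool uses it. Hence $x=\mathbf 1$ is feasible and $z^*=|U|$.

Suppose instead that no assignment satisfies more than a fraction $\delta$ of the edges, and take any feasible flow. Choose $w$ uniformly, and choose independent uniform neighbors $u_1,\dots,u_r$ of $w$. Put $b_t=\psi_{u_tw}(s(u_t))$.

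Two given values $b_t$ agree with probability at most $\delta$. Indeed, this probability is the expected fraction of satisfied edges when every $w$ copies the projected symbol of a random neighbor. So with probability at least $1-r^2\delta=1-1/r$, all $b_t$ are distinct.

In that event the $u_t$ are distinct too, and they all draw on a common conflict. Thus $\sum_tx_{u_t}\le1$. In every event the sum is at most $r$, so its mean is at most $2$. Each $u_t$ is uniform on $U$, and therefore $z^*\le2|U|/r$.

Every factor below $r/2$ is thus NP-hard with $k_r=\exp(O(r\log r))$ specifications. Given a large $k$, choose the largest $r$ with $k_r\le k$ and pad with zero specifications. Then $r=\Omega(\log k/\log\log k)$. $\square$

## 7. Comments

On minor-free networks, the number of specifications governs approximability. The $n^{1-\epsilon}$-hard instances of Dey and Gupte are stars with $k=n$. Theorem 2 shows that once $k$ is fixed, every class with an excluded minor has a PTAS. Theorem 4 shows that sharing inputs arbitrarily raises the best factor to roughly $\log k$, but does not bring back a dependence on $n$.

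Our discretizations depend on the instance, so they do not conflict with the lower bounds of Dey and Gupte, which concern schemes chosen in advance. Example 1 shows that the rational coefficients of Theorem 3(2) cannot be retained for all $k$. Three questions remain.

**Question 1.** Can the exponent in the running time of the PTAS be made independent of $\epsilon$? In particular, can the algebraic decomposition be replaced by a smaller family of frames?

**Question 2.** For planar pool–output graphs, what is the exact order of the best factor, between $\log k/\log\log k$ and $\log k$?

**Question 3.** Does Theorem 2(1) extend to networks with long chains of arcs between pools? Our use of Lemma 3 loses a factor at each blending stage, so the present proof does not cover them.
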